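# Complete causal discovery from overlapping datasets with tiered background knowledge: a dichotomy for cohort designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which conclusions follow from overlapping datasets with latent variables and a tiered ordering, and when they can be computed efficiently. The tiered IOD (tIOD) algorithm of Bang and Didelez is sound under full use of the tiers, and it visits exponentially many graphs. We replace its last step so that it becomes sound and complete for every design. Our main result then determines when the enumeration can be avoided. Call a design *branching* if the variables shared by two maximal datasets always precede their other variables. For branching designs, orienting a single graph in polynomial time yields all entailed independencies and all entailed edge marks between jointly measured variables. For every other pattern of overlaps and tiers, deciding whether an independence is entailed is coNP-complete. Deciding edge marks is coNP-complete already for two datasets, even if the variables are totally ordered.

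**Keywords:** Causal discovery, ancestral graphs, multi-cohort studies, computational complexity

## 1 Introduction

The aim of this paper is to determine how far temporal structure helps when causal discovery combines several studies. Each study measures a subset of the variables, confounders may be unmeasured, and a tiered ordering states that later variables do not cause earlier ones.

The Integrating Overlapping Datasets (IOD) algorithm (Tillman and Spirtes, 2011) lists the equivalence classes of maximal ancestral graphs (MAGs) that agree with all studies. Bang and Didelez (2025) added tiers, obtaining the tIOD algorithm. They prove soundness of its full version and leave completeness open. They also characterise when it visits fewer graphs than the IOD. However, if $k$ pairs of variables are never measured together, it visits at least $2^k$ graphs whatever the tiers are.

We strengthen both results. First, we obtain a sound and complete version of the full tIOD. Second, we show that tiers can turn an intractable problem into a polynomial one, and we find exactly the designs for which this happens. In a branching design one graph, obtained without search, displays every independence common to the tIOD's equivalence classes. In any other design, once its variables are replaced by blocks of variables, no compatible graph need have this property, and recognising the common independencies is coNP-complete.

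### 1.1 Related work

Complete methods for overlapping datasets enumerate graphs (Tillman et al., 2008; Tillman and Spirtes, 2011) or call a SAT solver (Triantafillou et al., 2010; Triantafillou and Tsamardinos, 2015). Claassen and Heskes (2010) give sound but incomplete rules. Worst-case hardness of the general problem is to be expected. What we add is the boundary between the easy and the hard designs, which we have not found in the literature.

For one dataset, Zhang (2008) proved that the FCI rules are complete. Completeness is also known for tiers without cross-tier confounding (Andrews et al., 2020), for local knowledge (Wang et al., 2022), and under certain graphical conditions (Venkateswaran and Perković, 2024). Wang and Zhou (2026) show that complete orientation under general knowledge is NP-hard. Their result does not settle our problem: the hardness below comes from the overlap, and it occurs even with no background knowledge.

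Two of our ideas have precedents. Enlarging a graph so that Zhang's theorem accounts for background knowledge goes back, to our knowledge, to Andrews et al. (2020). Our enlargement permits cross-tier confounding. Encoding a formula by a path through one gadget per clause is classical (Gabow et al., 1976), and Mogensen (2023) uses a reduction of this kind for local independence graphs.

### 1.2 Overview

Section 2 defines the designs and Section 3 treats the background knowledge. Sections 4 and 5 present the two algorithms. Section 6 contains the dichotomy and Section 7 discusses its limits. Terminology and cited results are in Appendix A, pseudo-algorithms in Appendix B, and proofs in Appendix C.

## 2 Overlapping cohort designs

Like Bang and Didelez, we assume faithfulness, no selection bias and oracle knowledge of independencies.

A *design* $\Delta=(\mathbf V_1,\dots,\mathbf V_n;\tau)$ consists of sets of variables, called datasets, and a map $\tau:\mathbf V\to\{1,\dots,T\}$ on their union, where $T\le|\mathbf V|$. A set of variables is *jointly measured* if one dataset contains it. A dataset is *maximal* if it is not a proper subset of another. A MAG *encodes* $\tau$ if $\tau(X)\le\tau(Y)$ for each of its edges $X\to Y$.

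The input is a design together with a partial ancestral graph (PAG) $\mathcal P_i$ on each $\mathbf V_i$. Running times refer to combining these PAGs. They exclude the cost of learning each one from its dataset.

**Definition 1 (Solution).** A *solution* is a MAG $\mathcal M$ on $\mathbf V$ that encodes $\tau$ and whose marginal $\mathcal M|_{\mathbf V_i}$ belongs to $[\mathcal P_i]$ for every $i$. A statement is *entailed* if it holds in all solutions.

**Definition 2 (Branching design).** A design is *branching* if, for any two maximal datasets $\mathbf V_i$ and $\mathbf V_j$,
$$\tau(S)<\tau(A)\qquad\text{for all }S\in\mathbf V_i\cap\mathbf V_j\text{ and }A\in\mathbf V_i\setminus\mathbf V_j .$$

For example, cohorts may share a baseline protocol and then follow different outcomes. Some of them may share further waves before they split again. Nested and disjoint datasets are also branching. A staggered design, in which a childhood cohort and an adult cohort overlap in adolescence, is not.

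To speak of the complexity of a fixed design, we let its variables stand for blocks.

**Definition 3 (Expansion).** An *expansion* of $\Delta$ replaces each variable by a non-empty finite block of variables with the same tier and the same dataset memberships.

An expansion of $\Delta$ is branching if and only if $\Delta$ is.

## 3 Background knowledge

We express the tiers in the same form as the information that FCI extracts from data.

**Definition 4 (Signature).** A *signature* $\Sigma$ is a skeleton together with a set $\mathrm{sep}(X,Y)$ of other nodes for each non-adjacent pair. A MAG *fits* $\Sigma$ if it has this skeleton and satisfies each statement $X\perp Y\mid\mathrm{sep}(X,Y)$.

The MAGs fitting a signature form one Markov equivalence class, if there are any.

For a signature $\Sigma$ on $\mathbf V$, define $\Sigma^\tau$ by adding two *tier nodes* $K_t,K_t'$ for each $1\le t<T$. Each is adjacent to every node except its partner, and
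$$\mathrm{sep}(K_t,K_t')=\mathbf T_t:=\{V\in\mathbf V:\tau(V)\le t\}.$$
The procedure $\mathrm{Restrict}(\Sigma)$ (Algorithm 1) applies the ordinary FCI orientation rules to $\Sigma^\tau$, checks the result against the input, and deletes the tier nodes.

**Proposition 5.** *$\mathrm{Restrict}(\Sigma)$ runs in polynomial time. It fails if and only if no solution fits $\Sigma$. Otherwise it returns one such solution and a graph whose tails and arrowheads are exactly those shared by all such solutions.*

The proof, like all others, is in Appendix C. The idea is that the path $\langle K_t,Y,K_t'\rangle$ through a late node $Y$ is blocked only if $Y$ has no descendant in $\mathbf T_t$.

## 4 The complete tIOD algorithm

The tIOD retains a candidate PAG if its marginals are correct and each non-adjacent pair can be separated within the pair's joint past. The second condition is necessary for consistency with $\tau$. Contrary to a lemma in the appendix of Bang and Didelez (2025), it is not sufficient.

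**Example 1.** Let $\mathbf V_1=\{A,B,C\}$ and $\mathbf V_2=\{C,D\}$, with $D$ in tier 1 and the other nodes in tier 2. Let the true MAG have the edges $A\to C$, $B\to C$ and $D\to C$. Reversing the last edge preserves both marginal independence models. Each non-adjacent pair contains a node of tier 2, so its joint past is all of $\mathbf V$. The simple tIOD therefore outputs the PAG of the reversed graph. Yet every member of that class contains $C\to D$, which violates $\tau$.

The *complete tIOD* (Algorithm 2) applies Restrict to a signature of each candidate PAG. Any list of candidates containing the PAG of every solution will do. The IOD provides such a list (Tillman and Spirtes, 2011, Theorem 5.2).

**Proposition 6.** *For every design, the complete tIOD outputs exactly one graph for each Markov equivalence class that contains a solution. The tails and arrowheads of this graph are exactly those shared by all solutions in the class. The additional time is polynomial per candidate.*

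## 5 The pooled tIOD algorithm

For branching designs we can dispense with the candidates. The *pooled signature* has node set $\mathbf V$. Two nodes are non-adjacent in it if and only if they are non-adjacent in some $\mathcal P_i$, and their separating set is taken from such a $\mathcal P_i$. In particular, pairs that are never jointly measured stay adjacent. The *pooled tIOD* (Algorithm 3) calls Restrict once, on this signature.

**Theorem 7.** *For branching designs, the pooled tIOD runs in time polynomial in $|\mathbf V|$ and $n$, and it fails if and only if there is no solution. Otherwise it returns a solution $\mathcal M^*$ and a graph $\mathcal G$, and the following hold.*

1. *A separation statement over $\mathbf V$ is entailed if and only if it holds in $\mathcal M^*$. Two nodes are adjacent in some solution if and only if they are adjacent in $\mathcal G$.*
2. *Let $X,Y$ be jointly measured and adjacent in $\mathcal G$. The mark at $X$ is a tail if and only if $X$ is an ancestor of $Y$ in every solution. It is an arrowhead if and only if $X$ is an ancestor of $Y$ in no solution.*
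3. *For any $X,Y$, one can decide in polynomial time whether $X$ is an ancestor of $Y$ in every solution. For jointly measured $X,Y$, one can also decide in polynomial time whether this holds in some solution.*

Part 1 includes statements whose variables are spread over several datasets. The proof turns each solution into one that fits the pooled signature. This operation adds no separations and preserves all ancestral relations within datasets.

**Example 2.** Let $\mathbf V_1=\{X,Y,A\}$ and $\mathbf V_2=\{X,Y,B\}$, with $X,Y$ in tier 1 and $A,B$ in tier 2. Let the true MAG be $X\to Y\to B$ together with $Y\leftrightarrow A$. The second dataset and the tiers alone permit $X\leftarrow Y\leftrightarrow B$. The pooled signature records $X\perp A$ and $X\perp B\mid Y$, and Restrict finds $Y\to B$. The statement $A\perp B\mid Y$ is true but not entailed, since adding $A\leftrightarrow B$ gives another solution.

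## 6 Efficiency and informativeness

We now show that the branching condition cannot be weakened. Fix a design $\Delta$. The problem $\mathrm{Entail}(\Delta)$ receives an expansion of $\Delta$, a PAG on each dataset and a statement $X\perp Y\mid\mathbf Z$. It asks whether the statement is entailed.

**Theorem 8 (Dichotomy).**

1. *If $\Delta$ is branching, then $\mathrm{Entail}(\Delta)$ is in P. Every solvable input has a solution whose separations are exactly the entailed ones.*
2. *If $\Delta$ is not branching, then $\mathrm{Entail}(\Delta)$ is coNP-complete, even when a solution is supplied with the input. Moreover, some solvable input has no solution whose separations are exactly the entailed ones.*

For part 2 we construct edges between two blocks that no dataset can detect. Each edge is possible individually, but certain pairs exclude each other. A connecting path then has to choose a consistent literal from every clause of a formula.

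With a single tier, a design is branching only if its maximal datasets are disjoint. Thus without tiers *every* overlap between distinct maximal datasets is hard, and the tractability in Theorem 7 is due to the background knowledge. For two cohorts with one shared block and two private blocks, the problem is polynomial if the shared block comes strictly first. In every other arrangement, including the staggered one, it is coNP-complete.

Edge marks and solvability can also be hard outside the branching case.

**Proposition 9.** *Consider two datasets $\{A\}\cup\mathbf S$ and $\mathbf B\cup\mathbf S$. It is coNP-complete to decide whether $A$ is an ancestor of a given $Y\in\mathbf S$ in no solution, even when a solution containing $A\leftrightarrow Y$ is supplied. It is NP-complete to decide whether a solution exists. Both statements hold with a single tier, and also when every tier is a singleton.*

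## 7 Discussion

The complete tIOD makes full use of the tiers in every design. In branching designs, the questions of Theorem 7 need one graph where the tIOD visits at least $2^k$. Unless P = NP, no other design admits a polynomial algorithm for all of these questions.

Several limits remain. We obtain completeness by changing the last step of the tIOD, and make no claim about completeness of its original last step. The dichotomy concerns entailed separations. For edge marks we prove tractability in all branching designs and hardness in some others, but not a full classification. For pairs that are never jointly measured, the marks of the pooled output describe only the solutions fitting the pooled signature. We also do not decide whether an adjacency is present in every solution. Finally, all results concern the oracle case, and finite samples would require a way of resolving conflicting tests.

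## References

- Andrews, B., Spirtes, P. and Cooper, G. F. (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*.
- Bang, C. W. and Didelez, V. (2025). Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526.
- Claassen, T. and Heskes, T. (2010). Learning causal network structure from multiple (in)dependence models. *PGM*.
- Gabow, H. N., Maheshwari, S. N. and Osterweil, L. J. (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2.
- Mogensen, S. W. (2023). Weak equivalence of local independence graphs. arXiv:2302.12541.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Sadeghi, K. and Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli* 20.
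- Spirtes, P. and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
- Tillman, R. E., Danks, D. and Glymour, C. (2008). Integrating locally learned causal structures with overlapping variables. *NIPS*.
- Tillman, R. E. and Spirtes, P. (2011). Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. *AISTATS*.
- Triantafillou, S. and Tsamardinos, I. (2015). Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR* 16.
- Triantafillou, S., Tsamardinos, I. and Tollis, I. G. (2010). Learning causal structure from overlapping variable sets. *AISTATS*.
- van der Zander, B., Liśkiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
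- Venkateswaran, A. and Perković, E. (2024). Towards complete causal explanation with expert knowledge. arXiv:2407.07338.
- Wang, T.-Z., Qin, T. and Zhou, Z.-H. (2022). Sound and complete causal identification with latent variables given local background knowledge. *NeurIPS*.
- Wang, T.-Z. and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.
- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

## Appendix A. Terminology

### A.1 Ancestral graphs

Mixed graphs have directed and bidirected edges, at most one per pair. We write $\mathrm{an}(X)$ for the ancestors of $X$, including $X$. A graph is *ancestral* if it has no directed cycle and no bidirected edge between a node and one of its ancestors. In such a graph, an edge between $X$ and $Y$ has a tail at $X$ if and only if $X\in\mathrm{an}(Y)$. A *set* is ancestral if it contains all ancestors of its members.

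Separation means m-separation and is written $\perp$. A MAG is an ancestral graph in which every non-adjacent pair can be separated. Its set of separations is $\mathcal I(\mathcal M)$. A PAG $\mathcal P$ has the skeleton of a Markov equivalence class $[\mathcal P]$, the marks shared by that class, and circles elsewhere. A triple $\langle X,Y,Z\rangle$ of consecutive nodes on a path or walk is *unshielded* if $X$ and $Z$ are distinct and non-adjacent.

### A.2 Known results

**(F1)** (Richardson and Spirtes, 2002.) For a MAG $\mathcal M$ and a node set $\mathbf U$, there is a MAG $\mathcal M|_{\mathbf U}$ on $\mathbf U$ with the same separations and ancestral relations among $\mathbf U$. Nodes $X,Y$ are non-adjacent in it if and only if $(\mathrm{an}_{\mathcal M}(\{X,Y\})\cap\mathbf U)\setminus\{X,Y\}$ separates them. In any ancestral graph, a separation within an ancestral set holds if and only if it holds in the subgraph induced by that set.

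**(F2)** (See van der Zander et al., 2019.) Nodes $X,Y\notin\mathbf Z$ are m-connected given $\mathbf Z$ if and only if some walk between them has all its colliders in $\mathbf Z$ and all its non-colliders outside $\mathbf Z$. This can be tested in polynomial time. By (F1), marginals and signatures of MAGs are therefore computable in polynomial time.

**(F3)** (Sadeghi and Lauritzen, 2014.) Separation in a MAG is a compositional graphoid. In particular it satisfies decomposition, weak union, contraction and composition. If a compositional graphoid contains $X\perp Y\mid\mathrm{an}_{\mathcal M}(\{X,Y\})\setminus\{X,Y\}$ for all non-adjacent pairs of a MAG $\mathcal M$, then it contains $\mathcal I(\mathcal M)$.

**(F4)** (Spirtes and Richardson, 1996; see also Zhang, 2008.) Two MAGs are Markov equivalent if and only if they agree in skeleton, in unshielded colliders, and in the collider status of nodes discriminated by a path common to both. In the last two cases, the node is a non-collider exactly when it belongs to any chosen separating set of the endpoints. Hence MAGs fitting the same signature are equivalent.

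**(F5)** (Zhang, 2008.) Given a signature fitted by a MAG, the rules R0–R4 and R8–R10 produce the PAG of that MAG. A member of the class is obtained by making each partially directed edge directed and orienting the chordal circle component acyclically without unshielded colliders.

## Appendix B. Pseudo-algorithms

All three algorithms have access to the design and to $\mathcal P_1,\dots,\mathcal P_n$.

**Algorithm 1: $\mathrm{Restrict}(\Sigma)$**

1. Form $\Sigma^\tau$.
2. If no MAG fits $\Sigma^\tau$, fail. Otherwise compute one such MAG $\mathcal N$ and its PAG $\mathcal Q$ (Lemma 10).
3. If $\mathcal N|_{\mathbf V_i}\notin[\mathcal P_i]$ for some $i$, fail.
4. Return $\mathcal N|_{\mathbf V}$ and the subgraph of $\mathcal Q$ induced by $\mathbf V$.

**Algorithm 2: The complete tIOD**

1. Obtain a list of distinct candidate PAGs containing the PAG of every solution.
2. For each candidate, compute a signature $\Sigma$ of one of its members and call $\mathrm{Restrict}(\Sigma)$.
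3. Output the partially oriented graphs returned by the calls that do not fail.

**Algorithm 3: The pooled tIOD**

1. Form the pooled signature $\Sigma$.
2. Return $\mathrm{Restrict}(\Sigma)$.

## Appendix C. Proofs

### C.1 Propositions 5 and 6

**Lemma 10.** *In polynomial time one can decide whether some MAG fits a given signature and, if so, compute one together with its PAG.*

*Proof.* Carry out (F5), rejecting if a step is impossible. Then check that the resulting graph is ancestral and satisfies the recorded separations. If it passes, it is a MAG fitting the signature. If any MAG fits, it passes by (F5).

Each rule application removes a circle, so there are polynomially many. Discriminating paths for R4 are found by graph search. R9 and R10 ask for possibly directed paths on which every consecutive triple is unshielded. We search instead for walks with this property, which is a reachability problem on ordered pairs of adjacent nodes.

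This change keeps both rules sound. After R0, all triples on such a walk are non-colliders, so the whole walk is directed in any fitting MAG in which its first edge is. That is the only property of the paths needed for soundness of R9 and R10. The modified rules apply whenever the original ones do, so they remain complete. ∎

**Lemma 11.** *The marginals on $\mathbf V$ of the MAGs fitting $\Sigma^\tau$ are exactly the MAGs that fit $\Sigma$ and encode $\tau$.*

*Proof.* Let $\mathcal N$ fit $\Sigma^\tau$. Adjacent nodes of $\mathbf V$ remain adjacent in $\mathcal N|_{\mathbf V}$, and the other pairs have their recorded separators inside $\mathbf V$. So $\mathcal N|_{\mathbf V}$ fits $\Sigma$.

Suppose $\tau(X)=t<\tau(Y)$. The path $\langle K_t,Y,K_t'\rangle$ is blocked by $\mathbf T_t$, and $Y\notin\mathbf T_t$. Thus $Y$ is a collider without descendants in $\mathbf T_t$, so $Y\notin\mathrm{an}(X)$. Hence $\mathcal N|_{\mathbf V}$ encodes $\tau$.

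Conversely, let $\mathcal M$ fit $\Sigma$ and encode $\tau$. Add the edges $V\to K_t$ and $V\to K_t'$ for $V\in\mathbf T_t$, and make all other new edges of $\Sigma^\tau$ bidirected. The new nodes have no children and each $\mathbf T_t$ is ancestral, so the new graph is ancestral. The set $\mathbf V$ is ancestral in it, so the separations of $\mathcal M$ persist.

The set $\mathbf T_t\cup\{K_t,K_t'\}$ is also ancestral. Within it, every path from $K_t$ to $K_t'$ starts at a parent of $K_t$, which is a non-collider in $\mathbf T_t$. So $K_t\perp K_t'\mid\mathbf T_t$. The new graph is therefore a MAG fitting $\Sigma^\tau$, with marginal $\mathcal M$. ∎

**Proof of Proposition 5.** Step 3 can be performed by testing whether $\mathcal N|_{\mathbf V_i}$ fits a signature of a member of $[\mathcal P_i]$. The running time then follows from Lemma 10 and (F2).

By (F4), either all MAGs fitting $\Sigma$ have the required marginals or none does. By Lemma 11, the procedure thus succeeds exactly when some solution fits $\Sigma$. In that case, the solutions fitting $\Sigma$ are exactly the marginals on $\mathbf V$ of the members of $[\mathcal Q]$. Marks are determined by ancestral relations, which marginalisation preserves. So a mark on $\mathbf V$ is shared by these solutions if and only if it appears in $\mathcal Q$. ∎

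**Proof of Proposition 6.** By (F4), the MAGs fitting a candidate's signature are the members of its class. Apply Proposition 5 to each candidate. ∎

### C.2 Theorem 7

In this subsection the design is branching and $\Sigma$ is the pooled signature. We use the following closure property.

**(B)** *If $\mathbf V_j$ is maximal, $Y\in\mathbf V_j$, the pair $X,Y$ is jointly measured and $\tau(X)\le\tau(Y)$, then $X\in\mathbf V_j$.*

To see this, take a maximal $\mathbf V_i$ containing $X$ and $Y$. If $X\notin\mathbf V_j$, Definition 2 gives $\tau(Y)<\tau(X)$.

For a solution $\mathcal M$, define $\mathcal M^+$ on the skeleton of $\Sigma$. Orient an edge as $X\to Y$ if $X,Y$ are jointly measured and $X\in\mathrm{an}_{\mathcal M}(Y)$. Make all remaining edges bidirected.

**Lemma 12.** *The graph $\mathcal M^+$ is a solution and fits $\Sigma$. Every ancestral relation of $\mathcal M^+$ holds in $\mathcal M$, and the converse is true for jointly measured pairs. Moreover, $\mathcal I(\mathcal M^+)\subseteq\mathcal I(\mathcal M)$.*

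*Proof.* Directed edges of $\mathcal M^+$ are ancestral relations of $\mathcal M$. So all ancestral relations of $\mathcal M^+$ hold in $\mathcal M$, and $\mathcal M^+$ encodes $\tau$. By (B), each maximal dataset $\mathbf V_j$ is an ancestral set in $\mathcal M^+$.

We claim that $\mathcal M^+$ induces the subgraph $\mathcal M|_{\mathbf V_j}$ on $\mathbf V_j$. A pair non-adjacent in $\mathcal M|_{\mathbf V_j}$ is non-adjacent in $\Sigma$ by definition. Conversely, let $X,Y\in\mathbf V_j$ be non-adjacent in some $\mathcal P_i$. By (F1), they are separated in $\mathcal M$ by their other ancestors in $\mathbf V_i$. Each such ancestor is jointly measured with $X$ and $Y$ and is no later than one of them. By (B) it lies in $\mathbf V_j$. Thus $X,Y$ are non-adjacent in $\mathcal M|_{\mathbf V_j}$. The marks agree by construction, which proves the claim. The claim also gives the converse for jointly measured pairs.

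A directed cycle through $Y$, or a directed path ending in $Y$ whose endpoints are joined by a bidirected edge, would lie inside any maximal dataset containing $Y$. The claim excludes both, so $\mathcal M^+$ is ancestral. By (F1), $\mathcal M^+$ and $\mathcal M$ have the same separations within each maximal dataset, and hence within each dataset. In particular the separations recorded in $\Sigma$ hold. So $\mathcal M^+$ is a MAG, fits $\Sigma$, and is a solution.

Finally, let $X,Y$ be non-adjacent in $\mathcal M^+$. They lie in a maximal dataset, which also contains $\mathrm{an}_{\mathcal M^+}(\{X,Y\})$. The statement
$$X\perp Y\mid\mathrm{an}_{\mathcal M^+}(\{X,Y\})\setminus\{X,Y\}$$
holds in $\mathcal M^+$ and lies within that dataset, so it holds in $\mathcal M$. Now (F3) gives $\mathcal I(\mathcal M^+)\subseteq\mathcal I(\mathcal M)$. ∎

**Lemma 13.** *Let $\Sigma_0$ be a signature fitted by some MAG, and let $X\ne Y$. One can decide in polynomial time whether $X\in\mathrm{an}(Y)$ in some fitting MAG, and whether this holds in all of them.*

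*Proof.* *Some MAG.* Search the PAG for a walk from $X$ to $Y$ whose first edge has no arrowhead at $X$ and whose consecutive triples are unshielded non-colliders. A shortest directed path in a member is such a walk. Conversely, given such a walk, some member directs its first edge out of $X$. The non-colliders then force the whole walk to be directed.

*All MAGs.* Extend $\Sigma_0$ to a signature $\Sigma_1$ with new nodes $P,D,E$. Join $D$ to $Y$, $P$ and $E$, and join $E$ to every old node. For old nodes $U$, set
$$\mathrm{sep}(P,U)=\emptyset,\qquad \mathrm{sep}(D,U)=\{Y\}\ \ (U\ne Y),\qquad \mathrm{sep}(P,E)=\{D,Y\}.$$

Every $\mathcal N$ fitting $\Sigma_0$ extends to a MAG fitting $\Sigma_1$. Add $Y\to D\leftarrow P$ and $D\to E$. For old $U$, add $U\to E$ if $U\in\mathrm{an}_{\mathcal N}(Y)$, and $U\leftrightarrow E$ otherwise. The result is ancestral. The separations not involving $E$ are immediate after deleting the childless node $E$. Every path from $P$ to $E$ starts with $P\to D\to E$ or $P\to D\leftarrow Y$, so it is blocked by $\{D,Y\}$.

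We claim that $X\in\mathrm{an}(Y)$ in all MAGs fitting $\Sigma_0$ if and only if the PAG of $\Sigma_1$ contains $X\to E$. If $X\notin\mathrm{an}_{\mathcal N}(Y)$, the extension of $\mathcal N$ contains $X\leftrightarrow E$. This proves one direction.

For the other, assume the relation always holds, and let $\mathcal N'$ fit $\Sigma_1$. Its marginal on the old nodes fits $\Sigma_0$, so $\mathcal N'$ has a directed path from $X$ to $Y$. Let $U\to Y$ be its last edge. The recorded separations make $D$ a collider on $\langle Y,D,P\rangle$ and a non-collider on $\langle P,D,E\rangle$. Thus $D\notin\mathrm{an}(Y)$ and $D\to E$, so $U$ is an old node. Since $Y$ is a non-collider on $\langle U,Y,D\rangle$, we get $Y\to D$. Hence $X\in\mathrm{an}(E)$, and $\mathcal N'$ contains $X\to E$. Lemma 10 completes the proof. ∎

**Proof of Theorem 7.** Let $\mathfrak S^+$ be the set of solutions fitting $\Sigma$. By Lemma 12 it contains $\mathcal M^+$ for every solution $\mathcal M$. So it is empty only if there is no solution, and Proposition 5 gives the running time and the condition for failure.

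For part 1, (F4) and Lemma 12 give $\mathcal I(\mathcal M^*)=\mathcal I(\mathcal M^+)\subseteq\mathcal I(\mathcal M)$ for every solution $\mathcal M$. As $\mathcal M^*$ is itself a solution, its separations are exactly the entailed ones. The statement on adjacencies follows, since $\mathcal G$ has the skeleton of $\mathcal M^*$.

By Lemma 12, a relation $X\in\mathrm{an}(Y)$ holds in every solution if and only if it holds throughout $\mathfrak S^+$. For jointly measured $X,Y$, it holds in some solution if and only if it holds in some member of $\mathfrak S^+$. Part 2 now follows from Proposition 5. Part 3 follows from Lemma 11 and from Lemma 13 applied to $\Sigma^\tau$. ∎

### C.3 Theorem 8

Both reductions use the following observation.

**Lemma 14.** *Let $A,Y,Z$ be distinct nodes of a MAG, all outside $\mathbf H$. Suppose that $A\in\mathrm{an}(Z)$, that $A$ has no descendant in $\mathbf H$, and that $Y\perp Z\mid\mathbf H$. Then $Y\perp A\mid\mathbf H$.*

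*Proof.* Otherwise take a connecting walk from $Y$ to $A$ as in (F2), and append a directed path from $A$ to $Z$. The new interior nodes are non-colliders outside $\mathbf H$. So the walk connects $Y$ and $Z$, a contradiction. ∎

**Lemma 15.** *A non-branching design has distinct variables $a,b,s$ and a possibly empty set $\Gamma$, containing neither $a$ nor $b$, such that:*

- *(D1) $\{a,s\}\cup\Gamma$ and $\{b,s\}\cup\Gamma$ are each jointly measured;*
- *(D2) $\{a,b\}\cup\Gamma$ is not jointly measured;*
- *(D3) $\tau(a)\le\tau(s)$, and $\tau(g)\le\min(\tau(s),\tau(b))$ for all $g\in\Gamma$.*

*Proof.* Consider the inclusion-minimal sets that are not jointly measured. Suppose one has at least three elements, and list them in non-decreasing order of tier. Let $a$ be the first, $b$ the last, and $s$ the last but one. Let $\Gamma$ consist of all elements except $a$ and $b$. Then (D1)–(D3) hold.

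Otherwise all these minimal sets are pairs. Choose maximal datasets $\mathbf V_i,\mathbf V_j$ and variables $s\in\mathbf V_i\cap\mathbf V_j$ and $a\in\mathbf V_i\setminus\mathbf V_j$ with $\tau(a)\le\tau(s)$. By maximality, $\mathbf V_j\cup\{a\}$ is not jointly measured. It thus contains a pair that is not jointly measured, necessarily $\{a,b\}$ with $b\in\mathbf V_j\setminus\{s\}$. Take $\Gamma=\emptyset$. ∎

**Proof of Theorem 8.** Part 1 follows from Theorem 7. For part 2, a solution violating the queried statement can be checked in polynomial time, so the problem is in coNP. We reduce from unsatisfiability.

Let $\varphi$ be a CNF formula with non-empty clauses $1,\dots,m$. For an occurrence $o$ of a literal, write $\ell(o)$ for the literal, $v(o)$ for its variable and $j(o)$ for its clause. Write $\bar\ell$ for the negation of $\ell$.

**Step 1: the graphs.** Take $a,b,s,\Gamma$ from Lemma 15 and create the following nodes.

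| Block | Nodes |
|---|---|
| $a$ | $A_o$ for each occurrence; $U_v,U_v'$ for each variable |
| $b$ | $B_o$ for each occurrence; $J_0,\dots,J_m$ |
| $s$ | $S_o$ for each occurrence; $X_\ell$ for both literals of each variable |
| $g\in\Gamma$ | $H_{o,g}$ for each occurrence |

If $s\in\Gamma$, its block receives the nodes of both rows. Every other block receives one isolated node. These nodes affect none of the arguments, and we ignore them.

Let $\mathbf A$ and $\mathbf B$ be the blocks of $a$ and $b$, let $\mathbf H$ be the set of all $H_{o,g}$, and let $\mathbf I=\mathbf V\setminus\mathbf B$. Put
$$\mathbf W_v=\{U_v,U_v'\}\cup\{A_o:v(o)=v\}\cup\{H_{o,g}:v(o)=v,\ g\in\Gamma\}.$$
For each truth assignment $\theta$, satisfying or not, define $\mathcal M_\theta$ by these edges.

- **(E1)** $U_{v(o)}\leftrightarrow A_o\leftrightarrow U'_{v(o)}$, $\ A_o\to S_o$, and $A_o\leftrightarrow H_{o,g}\to B_o$.
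- **(E2)** For each literal $\ell$ of $v$ and each $W\in\mathbf W_v$: $W\to X_\ell$ if $\ell$ is false, and $W\leftrightarrow X_\ell$ if $\ell$ is true.
- **(E3)** For $j=j(o)$: $J_{j-1}\leftrightarrow A_o$ and $J_{j-1}\leftrightarrow S_o\leftrightarrow B_o\leftrightarrow J_j$.
- **(E4)** $Y\leftrightarrow X_\ell$ for all $Y\in\mathbf B$ and all $\ell$, except for the pairs $\{B_o,X_{\ell(o)}\}$.
- **(E5)** $A_o\leftrightarrow B_o$ if $\ell(o)$ is true.

Nodes in the sets $\mathbf W_v$ have no parents, and all other nodes have no children. So $\mathcal M_\theta$ is ancestral and $\mathbf I$ is an ancestral set. By (D3), $\mathcal M_\theta$ encodes $\tau$. Call the pairs $\{A_o,B_o\}$ and $\{B_o,X_{\ell(o)}\}$ *exceptional*.

**Step 2: their separations.** We check the following in induced subgraphs on ancestral sets, using (F1).

**(a)** *The subgraphs induced on $\mathbf I$ fit a signature that does not depend on $\theta$.* Their skeleton is fixed, and each non-adjacent pair is covered by one of these cases.

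- Non-adjacent parentless nodes are separated by $\emptyset$. So are nodes belonging to different variables of $\varphi$.
- The only neighbour of $S_o$ in $\mathbf I$ is its parent $A_o$, which separates it from the rest.
- The set $\mathbf W_v$ separates $X_\ell$ from $X_{\bar\ell}$ for the two literals of $v$. Indeed, within $\mathbf I$, the node of the false literal has only incoming directed edges from $\mathbf W_v$.

**(b)** *We have $B_o\perp X_{\ell(o)}\mid\mathbf H$. If $\ell(o)$ is false, also $B_o\perp A_o\mid\mathbf H$.* The ancestors of $\{B_o,X_{\ell(o)}\}\cup\mathbf H$ are these nodes themselves, together with $\mathbf W_{v(o)}$ if $\ell(o)$ is false. In that case the edge (E5) is absent. In either case, the only neighbours of $B_o$ in this ancestral set are its parents, which lie in $\mathbf H$.

**(c)** *Let $\{Y,Z\}$ be non-adjacent and not exceptional, with $Y\in\mathbf B$. Then $Y\perp Z\mid\mathbf H'$ for every $\mathbf H'\subseteq\mathbf H$. The same holds for the pairs $\{A_o,A_{o'}\}$ and $\{U_v,U_v'\}$.*

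By (E4), $Z$ is not an $X$-node. Partition the nodes other than the $X$-nodes into the groups $\{A_o,S_o,B_o\}\cup\{H_{o,g}:g\in\Gamma\}$ and singletons. Then $Y$ and $Z$ lie in different groups. The ancestors of $\{Y,Z\}\cup\mathbf H$ are these nodes themselves, together with $A_{o'}$ if $Z=S_{o'}$.

Within this ancestral set, no edge leaves the group of $Y$. The $H$-nodes have neighbours there only in their own groups. The node $Y$ is not adjacent to $Z$. If $Z=S_{o'}$, then $Y$ is not adjacent to $A_{o'}$ either, since every neighbour of $A_{o'}$ in $\mathbf B$ is a neighbour of $S_{o'}$. So the induced subgraph has no path from $Y$ to $Z$. The same argument applies to the other two kinds of pairs.

Statements (a)–(c) cover all non-adjacent pairs, so each $\mathcal M_\theta$ is a MAG.

**Step 3: no dataset distinguishes the assignments.** By (D2), each dataset is disjoint from a set $\mathbf L$ that equals $\mathbf A$, $\mathbf B$, or $\mathbf H^g:=\{H_{o,g}\}_o$ for some $g\in\Gamma$. By (F4), it suffices to show that the marginals on $\mathbf V\setminus\mathbf L$ fit a common signature. We consider each kind of pair outside $\mathbf L$.

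Since $\mathbf I$ is ancestral, a pair in $\mathbf I$ can be separated within $\mathbf V\setminus\mathbf L$ if and only if it can be separated within $\mathbf I\setminus\mathbf L$. By (a) and (F4), the separations within that set do not depend on $\theta$.

A non-exceptional pair meeting $\mathbf B$ is either adjacent for every $\theta$, or separated by $\emptyset$ for every $\theta$ by (c).

For the exceptional pairs there are three cases.

- If $\mathbf L=\mathbf B$, none remains.
- If $\mathbf L=\mathbf A$, only the pairs $\{B_o,X_{\ell(o)}\}$ remain. They are always separated by $\mathbf H$, by (b).
- If $\mathbf L=\mathbf H^g$, the unobserved parent $H_{o,g}$ of $B_o$ is adjacent to $A_o$ and to $X_{\ell(o)}$. It is a non-collider on both resulting paths. So both pairs are adjacent in the marginal for every $\theta$.

Fix any assignment, and let $\mathcal P_i$ be the PAGs of the marginals of its graph. This input is computable in polynomial time, and *every* $\mathcal M_\theta$ is a solution. Let $\mathbf R$ consist of all nodes $A_o$, $B_o$ and $J_j$. The query is
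$$J_0\perp J_m\mid\mathbf H\cup(\mathbf R\setminus\{J_0,J_m\}).\tag{$*$}$$

**Step 4: satisfiable formulas.** Let $\theta$ satisfy $\varphi$, and choose a true occurrence $o_j$ in each clause. Then $\mathcal M_\theta$ contains the path
$$J_0\leftrightarrow A_{o_1}\leftrightarrow B_{o_1}\leftrightarrow J_1\leftrightarrow\cdots\leftrightarrow A_{o_m}\leftrightarrow B_{o_m}\leftrightarrow J_m .$$
All its interior nodes are colliders in the conditioning set. So $(*)$ is not entailed.

**Step 5: unsatisfiable formulas.** Let $\mathcal N$ be an arbitrary solution. By (D1), it shares with the $\mathcal M_\theta$ all separations within $\mathbf I$ and all separations within $\mathbf V\setminus\mathbf A$. In particular, $\mathcal N|_{\mathbf I}$ fits the signature in (a).

Let $v=v(o)$. In $\mathcal N|_{\mathbf I}$, the path $\langle U_v,A_o,U_v'\rangle$ is blocked by $\mathbf H$, by (c). So $A_o$ is a collider on it and has no descendant in $\mathbf H$. Since $U_v\perp S_o\mid A_o$, the node $A_o$ is a non-collider on $\langle U_v,A_o,S_o\rangle$. Hence $A_o\in\mathrm{an}_{\mathcal N}(S_o)$. For $Y\in\mathbf B\setminus\{J_{j(o)-1},B_o\}$, (c) gives $Y\perp S_o\mid\mathbf H$. Lemma 14 then shows that in $\mathcal N$
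$$A_o\perp Y\mid\mathbf H\qquad\text{for all }Y\in\mathbf B\setminus\{J_{j(o)-1},B_o\}.\tag{1}$$
Call $o$ *live* if $A_o\notin\mathrm{an}_{\mathcal N}(X_{\ell(o)})$. By the first statement in (b) and Lemma 14,
$$A_o\perp B_o\mid\mathbf H\qquad\text{if }o\text{ is not live}.\tag{2}$$

Two live occurrences $o,o'$ cannot carry complementary literals $\ell,\bar\ell$ of a variable $v$. Suppose they did. Since $A_o\perp A_{o'}$, the node $U_v$ is a collider on $\langle A_o,U_v,A_{o'}\rangle$ in $\mathcal N|_{\mathbf I}$. Together with the arrowheads found above and liveness, this gives the path
$$X_\ell\ {*}\!\!\to A_o\leftrightarrow U_v\leftrightarrow A_{o'}\leftarrow\!\!{*}\ X_{\bar\ell}$$
in $\mathcal N|_{\mathbf I}$, where $*$ stands for either mark. This path is connecting given $\mathbf W_v$, contrary to (a).

If $\varphi$ is unsatisfiable, some clause $j$ therefore has no live occurrence. Split $\mathbf R$ into
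$$\mathbf R_1=\{J_0,\dots,J_{j-1}\}\cup\{A_o:j(o)\le j\}\cup\{B_o:j(o)<j\},\qquad\mathbf R_2=\mathbf R\setminus\mathbf R_1 .$$
Every pair with one node on each side is separated by $\mathbf H$ in $\mathcal N$:

- For two $A$-nodes this is (c), a statement within $\mathbf I$.
- For two nodes of $\mathbf B$ it is (c), a statement within $\mathbf V\setminus\mathbf A$. The only adjacent pairs in $\mathbf B$ are $\{B_o,J_{j(o)}\}$, and the split divides none of them.
- For $A_o$ and a node of $\mathbf B$ it follows from (1) or (2). The split never divides $\{A_o,J_{j(o)-1}\}$. It divides $\{A_o,B_o\}$ only if $j(o)=j$, and then $o$ is not live.

Composition gives $\mathbf R_1\perp\mathbf R_2\mid\mathbf H$, and weak union gives $(*)$. Hence $(*)$ is entailed if and only if $\varphi$ is unsatisfiable. Any $\mathcal M_\theta$ can be supplied as a known solution.

**Step 6: no solution with exactly the entailed separations.** Take $\varphi=(x)\wedge(\bar x)$. In any solution, one of the two occurrences $o$ is not live, so $A_o\perp B_o\mid\mathbf H$ holds by (2). This statement is not entailed, because $A_o$ and $B_o$ are adjacent in $\mathcal M_\theta$ when $\theta$ makes $\ell(o)$ true. ∎

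### C.4 Proposition 9

**Proof of Proposition 9.** Solutions serve as certificates for membership in coNP and NP. For hardness, let $\varphi$ be a CNF formula with non-empty clauses. Let $\mathbf B$ contain a node $B_\ell$ for each literal. Let $\mathbf S$ contain a node $X_\ell$ for each literal, a node $C_j$ for each clause, and a node $Y$. Write $\mathbf B_j=\{B_\ell:\ell\text{ occurs in clause }j\}$. Let $\tau$ be either a single tier or any total order that puts $\mathbf S$ last.

All graphs below have the edges $B_\ell\to C_j$ for $B_\ell\in\mathbf B_j$. All other pairs in $\mathbf B\cup\mathbf S$ are joined by bidirected edges, except for the non-adjacent pairs $\{X_\ell,X_{\bar\ell}\}$, $\{X_\ell,B_\ell\}$ and $\{Y,C_j\}$. The edges at $A$ vary:

- $\mathcal M_0$ has $A\leftrightarrow Y$, all edges $A\to X_\ell$, and all edges $A\leftrightarrow C_j$.
- For a *satisfying* assignment $\theta$, the graph $\mathcal M_\theta$ has $A\to Y$. It has $A\to X_\ell$ for false $\ell$, and $X_\ell\leftrightarrow A\leftrightarrow B_\ell$ for true $\ell$.

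The nodes $A$ and $B_\ell$ have no parents, and the nodes of $\mathbf S$ have no children. So these graphs are ancestral and encode $\tau$. Each satisfies
$$X_\ell\perp X_{\bar\ell}\mid A,\qquad X_\ell\perp B_\ell,\qquad Y\perp C_j\mid\mathbf B_j.\tag{3}$$
To check this, restrict to the ancestors of the nodes involved. In the first statement, $A$ is a non-collider on the only path. In the second, $A$ is a parent of $X_\ell$ only when it is not adjacent to $B_\ell$. In the third, $A$ is a parent of $Y$ only when it is not adjacent to $C_j$, so the remaining neighbours of $C_j$ are its parents. Any non-adjacent pair $\{A,B_\ell\}$ is separated by $\emptyset$, and any non-adjacent pair $\{A,C_j\}$ by $\mathbf B_j$. Thus all these graphs are MAGs.

In the marginal on $\{A\}\cup\mathbf S$, the only non-adjacent pairs are $\{X_\ell,X_{\bar\ell}\}$. Indeed, $Y\leftrightarrow B_\ell\to C_j$ cannot be blocked there. In $\mathcal M_\theta$, neither can $A\leftrightarrow B_\ell\to C_j$ for a true literal of clause $j$. In the marginal on $\mathbf B\cup\mathbf S$, the non-adjacent pairs are exactly $\{X_\ell,B_\ell\}$ and $\{Y,C_j\}$, since the path through $A$ joins $X_\ell$ and $X_{\bar\ell}$. By (3) and (F4), all these graphs are solutions for the PAGs of the two marginals of $\mathcal M_0$.

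If $\varphi$ is satisfiable, some solution therefore contains $A\to Y$. Conversely, let $\mathcal N$ be a solution with $A\in\mathrm{an}(Y)$. By (3), $A$ is a non-collider on $\langle X_\ell,A,X_{\bar\ell}\rangle$ in the first marginal, so it is an ancestor of $X_\ell$ or $X_{\bar\ell}$. Choose an assignment such that $A\in\mathrm{an}(X_\ell)$ for every false literal $\ell$. For these literals, Lemma 14 gives $A\perp B_\ell$.

Suppose that all literals of clause $j$ are false. Composition gives $A\perp\mathbf B_j$, so $A$ has no descendant in $\mathbf B_j$. Lemma 14 and $Y\perp C_j\mid\mathbf B_j$ then give $A\perp C_j\mid\mathbf B_j$. Contraction and decomposition yield $A\perp C_j$. This is impossible, since $A$ and $C_j$ are adjacent in $\mathcal P_1$. So the assignment satisfies $\varphi$, which proves the first claim.

For the second claim, add a node $Y'$ to $\mathbf S$ and prescribe the two classes by signatures.

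- On $\{A\}\cup\mathbf S$, the non-adjacent pairs are $\{X_\ell,X_{\bar\ell}\}$ and $\{Y,Y'\}$, each separated by $\{A\}$. A fitting MAG makes $A$ a parent of all other nodes and all remaining edges bidirected.
- On $\mathbf B\cup\mathbf S$, the non-adjacent pairs are $\{X_\ell,B_\ell\}$, separated by $\emptyset$, and $\{Y,C_j\}$ and $\{Y',C_j\}$, separated by $\mathbf B_j$. A fitting MAG has the edges $B_\ell\to C_j$ as above and all remaining edges bidirected.

Both PAGs thus exist for every $\varphi$ and are computable by Lemma 10. If $\theta$ satisfies $\varphi$, add $Y'$ to $\mathcal M_\theta$ as a non-adjacent copy of $Y$. The checks above apply to $Y'$ as to $Y$, and to the pair $\{Y,Y'\}$ as to $\{X_\ell,X_{\bar\ell}\}$. So the result is a solution.

Conversely, in any solution the statement $Y\perp Y'\mid A$ makes $A$ an ancestor of $Y$ or $Y'$. The preceding argument then shows that $\varphi$ is satisfiable. ∎
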